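\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{A free convolution theorem for Tyler's M-estimator of scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If the sample size $n$ and the dimension $d$ tend to infinity with $d/n\to0$, the spectrum of the standardized error of Tyler's M-estimator follows the semicircle law $w$. This paper asks which laws can replace $w$ when another estimator is used. It is shown that, at every generalized spherical population, the limits of regular estimators are exactly the free convolutions $w\boxplus\nu$. A version for arbitrary estimators holds at all but an exponentially small fraction of the eigenbases of the shape matrix if and only if its eigenvalues do not cluster on the relative scale $\sqrt{d/n}$. In that version, $\nu$ is the observable spectrum of the deviation from Tyler's estimator. It follows that Tyler's estimator minimizes all interquantile ranges of the error spectrum at once. No moment condition and no further relation between $n$ and $d$ is needed.
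\end{abstract}
\end{frontmatter}

\section{Introduction}

Random matrix theory describes the error of a large matrix estimate through the distribution of its eigenvalues. For a symmetric $d\times d$ matrix $A$ with eigenvalues $\lambda_1(A)\le\ldots\le\lambda_d(A)$, the empirical spectral distribution function (ESD) is
$$F^A(x)=\frac1d\,\#\{i:\lambda_i(A)\le x\}.$$
Let $S$ be the sample covariance matrix of $n$ standard normal vectors, and let $n,d\to\infty$ with $d/n\to0$. By \citet{baiyin}, the ESD of $\sqrt{n/d}\,(S-I)$ tends to the semicircle law
$$\mathrm{d}w(x)=\frac{1}{2\pi}\sqrt{4-x^2}\dd x,\qquad |x|\le2.$$
Building on \citet{duembgen}, \citet{fg} obtain the same limit for Tyler's M-estimator $T$ under every generalized spherical population. We ask whether this limit belongs to the estimator or to the estimation problem. Which other laws can be the limiting error spectrum of an estimator of shape, and is any of them narrower than $w$?

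In fixed dimension, the corresponding question about the distribution of the error is settled. \citet{tylera} proves a minimax property of the asymptotic variance of $T$, and \citet{tylerb} identifies $T$ as the maximum likelihood estimator based on the directions of the data. By the convolution theorem of \citet{hajek}, the limit law of a regular estimator is that of an efficient one convolved with some other law. According to Le Cam's version, regularity is unnecessary outside a null set of parameters (see \citealp{vdv}, Theorems 8.8 and 8.9). These theorems do not apply when $d$ grows, and the number of parameters may then even exceed $n$.

For growing dimension, \citet{franks} and \citet{lau} bound the error of $T$. The latter reach the rate $\sqrt{d/n}$ in spectral norm, which is optimal up to a constant factor. \citet{mawu} give Gaussian minimax rates for all unitarily invariant norms, again up to constants. Exact limits are known for particular losses and rotation equivariant estimators \citep{ledoit,bun}. For $d/n\to0$, \citet{donoho} show that eigenvalue shrinkage improves considerably on $S$ in spiked models. We know of no result that determines the attainable error spectra.

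We show that the theorems of H\'ajek and Le Cam have spectral counterparts. The semicircle law takes the place of the normal law, and Voiculescu's free convolution $\boxplus$ takes the place of ordinary convolution. We also determine exactly for which population spectra Tyler's estimator can be beaten at a typical eigenbasis.

Section \ref{shape} introduces the model and states the results, and Section \ref{proofs} proves them. Section \ref{outlook} shows that $d/n\to0$ cannot be dropped and lists what remains open.

\section{Tyler's M-estimator and its competitors}\label{shape}

A \textit{shape matrix} is a positive definite $d\times d$ matrix $\Omega$ with $\tr(\Omega)=d$. Following \citet{frahm}, a population with center $0$ is \textit{generalized elliptical} with shape $\Omega$ if it is distributed as $R\,\Omega^{1/2}U$. Here $U$ is uniform on the unit sphere, and the real random variable $R$ may be negative and may depend on $U$. We assume $P(R=0)=0$. For $\Omega=I$, the population is \textit{generalized spherical}. Tyler's M-estimator is the positive definite solution of
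$$T=\frac dn\sum_{j=1}^n\frac{X_jX_j^t}{X_j^tT^{-1}X_j},\qquad\tr(T)=d.$$
For $n>d$, it almost surely exists and is unique \citep{kent}. It is unchanged if the observations are multiplied by nonzero scalars, and it is equivariant under invertible linear maps up to the normalization of the trace.

To compare estimators, we let the shape vary and keep the mechanism generating the radii fixed. A \textit{radial rule} is a measurable function $r:\R^d\times(0,1)\to\R\setminus\{0\}$. Under $P_\Omega$, we observe
\begin{equation}\label{model}
X_j=r(Z_j,\xi_j)\,Z_j,\qquad 1\le j\le n,
\end{equation}
where $Z_j\sim N_d(0,\Omega)$, $\xi_j$ is uniform on $(0,1)$, and all these variables are independent. The $X_j$ are generalized elliptical with shape $\Omega$. Rules depending only on $\xi_j$ give the normal, t and Cauchy families, among others.

Every generalized elliptical population belongs to such a model. Indeed, put $Z=\chi\,\Omega^{1/2}U$ with an independent $\chi_d$-distributed variable $\chi$, and let $r(z,\cdot)$ be the quantile function of $R/\chi$ given $Z=z$. The generalized class is needed here, since the model through a spherical population usually contains non-elliptical ones. It also matters that $r$ does not vary with $\Omega$. In the elliptical family $X=\Omega^{1/2}U$, for example, $d(d+1)/2$ observations determine $\Omega$ exactly.

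An \textit{estimator} $V$ is any measurable function of the sample, and possibly of an independent randomization, with values in the symmetric matrices. It need not be normalized, and it may use knowledge of $r$. Its standardized error and its standardized deviation from $T$ are
$$V^*=\sqrt{\frac nd}\left(\Omega^{-1/2}V\Omega^{-1/2}-I\right),\qquad
\Delta=\sqrt{\frac nd}\left(T^{-1/2}VT^{-1/2}-I\right).$$
The second matrix can be computed from the data.

We identify probability measures on $\R$ with their distribution functions. All objects may depend on $d$, and all limits refer to $n,d\to\infty$ with $d/n\to0$. Clustering of the eigenvalues of a shape matrix is measured by
$$\kappa(\Omega)=\frac1d\max_{x\in\R}\#\left\{i:x\le\log\lambda_i(\Omega)\le x+\sqrt{d/n}\right\}.$$
For instance, $\kappa(\Omega)\to0$ whenever $F^\Omega$ converges to a continuous distribution function.

\begin{theorem}\label{main}
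Fix a sequence of radial rules and a sequence of diagonal shape matrices $\Lambda$. Consider the shapes $\Omega=O\Lambda O^t$ with $O$ orthogonal.
\begin{enumerate}
\item Suppose that $\kappa(\Lambda)\to0$. Let $V$ be any sequence of estimators, $x\in\R$ and $\gamma>0$. Then there are $c=c(\gamma)>0$ and sets $\mathcal N_d$ of orthogonal matrices with Haar probability at most $e^{-cd^2}$ such that
$$\sup_{O\notin\mathcal N_d}P_\Omega\left(\left|F^{V^*}(x)-\left(w\boxplus F^\Delta\right)(x)\right|>\gamma\right)\longrightarrow0.$$
\item Suppose that $\kappa(\Lambda)\not\to0$. Then the conclusion of part 1 is false. More precisely, there are estimators $V$, obtained by changing the eigenvalues of $T$, and a constant $\beta>0$ such that, along a subsequence,
$$\inf_O P_\Omega\left(\frac1d\tr\left([V^*]^2\right)\le1-\beta\right)\longrightarrow1.$$
\end{enumerate}
\end{theorem}

In both parts, $V$ may use knowledge of $\Lambda$. No bound on the condition number of $\Lambda$ is imposed.

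At a generalized spherical population, the constant estimator $I$ makes no error, so some restriction on $V$ is needed there. In the spirit of \citet{hajek}, we call $V$ \textit{regular with limit $L$} if $F^{V^*}$ converges weakly in $P_\Omega$-probability to the same nonrandom probability distribution $L$ for every sequence of shape matrices with $\|\Omega-I\|_2=\mathcal O(\sqrt{d/n})$. Here $\|\cdot\|_2$ is the spectral norm. By Proposition \ref{tyler} below, $T$ is regular with limit $w$.

\begin{theorem}\label{regular}
Fix any sequence of radial rules. A probability distribution $L$ is the limit of a regular estimator if and only if $L=w\boxplus\nu$ for some probability distribution $\nu$. Every interquantile range of such an $L$ is at least as long as the corresponding range of $w$.
\end{theorem}

For many estimators used in practice, including eigenvalue shrinkage applied to $T$, neither regularity nor an exceptional set is required.

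\begin{corollary}
Let $\Omega$ be any sequence of shape matrices with $\kappa(\Omega)\to0$, and let $V$ be orthogonally equivariant. Assume that $r(z,\xi)$ depends on $z$ only through $\|z\|$, or that $V$ is unchanged if the individual observations are multiplied by nonzero scalars. Then, under $P_\Omega$,
\begin{equation}\label{star}
F^{V^*}(x)-\left(w\boxplus F^\Delta\right)(x)\overset{P}{\longrightarrow}0\qquad\text{for all }x\in\R.
\end{equation}
For every continuous nondecreasing $\rho:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{loss}
\int\rho(|x|)\dd F^{V^*}(x)\ge\int\rho(|x|)\dd w(x)-o_P(1),\qquad\|V^*\|_2\ge2-o_P(1).
\end{equation}
Moreover, $F^{V^*}\to w$ if and only if $F^\Delta$ tends to the point mass $\delta_0$, both weakly in probability.
\end{corollary}

Tyler's estimator attains all bounds in (\ref{loss}) simultaneously. So, in the absence of clusters, nothing is gained to first order from knowing the radial rule and all population eigenvalues. Spiked models, in which shrinkage does help, form the opposite extreme $\kappa(\Omega)\to1$. Note also that (\ref{star}) is a formula for the unobservable error spectrum of $V$ in terms of the observable matrices $V$ and $T$.

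\section{Proof of the theorems}\label{proofs}

Put $\eps=\sqrt{d/n}$. Inequalities between symmetric matrices refer to the positive semidefinite order. All $o_P$-terms are uniform in the shape matrices under consideration. From now on,
$$S=\frac1n\sum_{j=1}^nZ_jZ_j^t$$
is formed from the latent normal vectors in (\ref{model}), and $S^*$, $T^*$ are defined like $V^*$. Let $w^{-1}:[0,1]\to[-2,2]$ be the quantile function of $w$, and set
$$q_i=w^{-1}(i/d),\qquad\Gamma=\diag(q_1,\ldots,q_d),\qquad G=H\Gamma H^t,$$
where $H$ is a Haar distributed orthogonal matrix. Since $\Gamma$ is diagonal, $H$ may equally be taken Haar distributed on $SO(d)$. We use the following published facts.

\begin{enumerate}
\item[(F1)] The map $\nu\mapsto w\boxplus\nu$ is weakly continuous and injective, and it commutes with translations \citep{bv}.
\item[(F2)] If the $D$ are deterministic symmetric matrices of bounded norm with $F^D\to\nu$, then $F^{G+D}\to w\boxplus\nu$ weakly in probability \citep{voiculescu,collins}.
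\item[(F3)] The law $L=w\boxplus\nu$ has a continuous density $L'\le1/\pi$. Its Cauchy transform $g(z)=\int(z-s)^{-1}\dd L(s)$ satisfies
$$g(z)=\int\frac{\mathrm{d}\nu(s)}{z-g(z)-s},\qquad\operatorname{Im}z>0,$$
and extends continuously to $\R$ with $\operatorname{Im}g(x)=-\pi L'(x)$ \citep{biane}.
\item[(F4)] If $\varphi$ is $K$-Lipschitz on $SO(d)$ for the Frobenius norm, then
$$P\left(|\varphi(H)-\e\varphi(H)|>\delta\right)\le2\exp\left(-(d-2)\delta^2/(24K^2)\right)$$
\citep[Theorem 5.17]{meckes}.
\end{enumerate}

The plan for Theorem \ref{main} is as follows. Under the improper invariant prior on covariance matrices, the error of $S$ is a rotation invariant matrix independent of the data. It is therefore asymptotically free from any statistic, up to a probability of order $e^{-cd^2}$. We show that passing from this prior to the single orbit $\{O\Lambda O^t\}$ costs only a factor $e^{o(d^2)}$. Averaging over nearly invariant sets is the classical Hunt--Stein device \citep[see][]{bondar}. Our sets are far from invariant in that sense, but concentration of measure makes up for this. The argument rests on five propositions.

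\begin{prop}\label{tyler}
Uniformly over all shape matrices and radial rules,
$$\max_i|\lambda_i(S^*)-q_i|=o_P(1)\qquad\text{and}\qquad\|T^*-S^*\|_2=o_P(1).$$
\end{prop}

\begin{proof}
Let $S_0$ and $T_0$ be the sample covariance matrix and Tyler's estimator of the standard normal vectors $\Omega^{-1/2}Z_j$. Then $S^*=(S_0-I)/\eps$. Its ESD tends to $w$ \citep{baiyin} and its extreme eigenvalues tend to $\pm2$ \citep[Corollary 2.2]{dette}. Since $w^{-1}$ is continuous, the first claim follows.

Further, $\|T_0-S_0\|_2=o_P(\eps)$ by \citet[Theorem 5.4]{duembgen}; see also \citet[Proposition 1]{fg}. By invariance, $\Omega^{-1/2}T\Omega^{-1/2}=T_0/\tau$ with
\begin{equation}\label{tau}
\tau=\frac1d\tr(\Omega T_0)=1+\frac1d\tr\left(\Omega(T_0-S_0)\right)+\frac1d\tr\left(\Omega(S_0-I)\right).
\end{equation}
The second summand is at most $\|T_0-S_0\|_2$ in modulus. The third has mean $0$ and variance $2\tr(\Omega^2)/(nd^2)\le2/n=o(\eps^2)$. Hence $\tau=1+o_P(\eps)$, which gives the second claim.
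\end{proof}

Since $V$ is arbitrary, we need a form of (F2) without any bound on $D$.

\begin{prop}\label{free}
For every $\gamma\in(0,1)$, there are $c>0$ and $d_0$ such that
$$P\left(\left|F^{G+D}(x)-\left(w\boxplus F^D\right)(x)\right|>\gamma\right)\le e^{-cd^2}$$
for all $d\ge d_0$, all symmetric $d\times d$ matrices $D$ and all $x\in\R$.
\end{prop}

\begin{proof}
After replacing $D$ by $D-xI$, we have $x=0$. Put $\delta=\gamma/4$ and $K=9/\delta$. Let $\tilde D$ arise from $D$ by moving the eigenvalues outside $[-K,K]$ to the nearest endpoint. Let $\Pi$ be the spectral projection of $D$ for $[-K,K]$. Since $\|G\|_2\le2$, we have $2|u^tGv|\le\delta\|u\|^2+(4/\delta)\|v\|^2$ for all vectors $u,v$, and so
$$\pm(G-\Pi G\Pi)\le\delta\Pi+(2+4/\delta)(I-\Pi).$$
Let $N(s)$ be the number of eigenvalues of $D$ below $-K$ plus the number of eigenvalues $\le s$ of the compression of $G+D$ to the range of $\Pi$. Because $K>2+4/\delta+2\delta$, monotonicity of eigenvalues gives
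$$N(s-\delta)\le d\cdot F^{G+D'}(s)\le N(s+\delta)\qquad\text{for }D'\in\{D,\tilde D\},\ |s|\le2\delta.$$
Consequently,
\begin{equation}\label{clip}
F^{G+\tilde D}(-2\delta)\le F^{G+D}(0)\le F^{G+\tilde D}(2\delta).
\end{equation}
Apply (\ref{clip}) in dimension $kd$ to $D\otimes I_k$ and let $k\to\infty$. By (F2) and (F3),
\begin{equation}\label{clip2}
\big(w\boxplus F^{\tilde D}\big)(-2\delta)\le\big(w\boxplus F^D\big)(0)\le\big(w\boxplus F^{\tilde D}\big)(2\delta).
\end{equation}

Let $\phi_-$ and $\phi_+$ be the continuous functions that decrease linearly from $1$ to $0$ on $[-3\delta,-2\delta]$ and $[2\delta,3\delta]$, respectively, and are constant on either side. Put $\varphi_\pm(H)=\int\phi_\pm\dd F^{G+\tilde D}$. By (\ref{clip}),
$$\varphi_-(H)\le F^{G+D}(0)\le\varphi_+(H).$$
By (\ref{clip2}) and (F3), both numbers $\int\phi_\pm\dd(w\boxplus F^{\tilde D})$ are within $6\delta/\pi<2\delta$ of $(w\boxplus F^D)(0)$. For large $d$, they are also within $\delta$ of $\e\varphi_\pm(H)$, uniformly in $D$. Otherwise a sequence of counterexamples would have a subsequence along which $F^{\tilde D}$ converges, contradicting (F1) and (F2).

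Finally, $\varphi_\pm$ is $4/(\delta\sqrt d)$-Lipschitz by the Hoffman--Wielandt inequality. By (F4), it deviates from its mean by more than $\delta$ with probability at most $2\exp(-d(d-2)\delta^4/384)$. The three errors add up to at most $4\delta=\gamma$.
\end{proof}

Let $\mathcal P$ be the cone of positive definite matrices. The measure
$$\mathrm{d}\mu(\Sigma)=\det(\Sigma)^{-(d+1)/2}\dd\Sigma$$
on $\mathcal P$ is invariant under inversion and under $\Sigma\mapsto C\Sigma C^t$ for invertible $C$. Write $\Sigma_{a,O}=O\,\diag(e^{a_1},\ldots,e^{a_d})\,O^t$ with $a_1<\ldots<a_d$. In these coordinates, $\mu$ is a constant multiple of
\begin{equation}\label{polar}
J(a)\dd a\dd O,\qquad J(a)=\prod_{i<j}\sinh\frac{a_j-a_i}{2},
\end{equation}
where $\mathrm{d}O$ is the Haar probability \citep[Theorem 3.2.17]{muirhead}.

We may assume $\Lambda=\diag(e^{\ell_1},\ldots,e^{\ell_d})$ with $\ell_1\le\ldots\le\ell_d$, and we write $\kappa=\kappa(\Lambda)$. Define a thin and a thick set of log-eigenvalues by
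\begin{align*}
A&=\left\{a:\ \frac{2i-1}{2d}\,\kappa\eps\le a_i-\ell_i\le\frac{2i}{2d}\,\kappa\eps\ \text{ for all }i\right\},\\
B&=\left\{b:\ b_1\le\ldots\le b_d,\ |b_i-\ell_i|\le3\eps\ \text{ for all }i\right\}.
\end{align*}
Let $\mathcal A,\mathcal B\subset\mathcal P$ consist of the matrices whose ordered log-eigenvalues lie in $A$ and $B$, respectively.

\begin{prop}\label{volume}
If $\kappa\to0$, then $\mu(\mathcal B)\le e^{o(d^2)}\mu(\mathcal A)$.
\end{prop}

\begin{proof}
For $a\in A$, $b\in B$ and $i<j$, we have
$$a_j-a_i\ge\ell_j-\ell_i+\frac{j-i}{2d}\,\kappa\eps,\qquad b_j-b_i\le a_j-a_i+6\eps.$$
The function $\sinh(u)/(ue^u)$ decreases on $(0,\infty)$. Thus $\sinh(u+v)\le e^v(1+v/u)\sinh u$ for $u,v>0$, and
$$\log\frac{J(b)}{J(a)}\le\frac32\eps d^2+\sum_{i<j}\log\left(1+\frac{6\eps}{a_j-a_i}\right).$$
Covering $[\ell_i,\ell_j]$ by intervals of length $\eps$ shows that $j-i\le\kappa d\,(1+(\ell_j-\ell_i)/\eps)$. So the pairs with $j-i>\sqrt\kappa\,d$ satisfy $a_j-a_i\ge(\kappa^{-1/2}-1)\eps$, and they contribute at most $3d^2/(\kappa^{-1/2}-1)=o(d^2)$ to the sum. The other pairs contribute at most
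$$d\sum_{1\le k\le\sqrt\kappa\,d}\log\left(1+\frac{12d}{\kappa k}\right)\le d^2\int_0^{\sqrt\kappa}\log\left(1+\frac{12}{\kappa s}\right)\mathrm{d}s=o(d^2).$$
Since $\kappa\ge1/d$, the ratio of the Lebesgue measures of $B$ and $A$ is at most $(12d/\kappa)^d\le(12d^2)^d=e^{o(d^2)}$. Now use (\ref{polar}).
\end{proof}

Model (\ref{model}) defines $P_\Sigma$ for every $\Sigma\in\mathcal P$, whatever its trace. Put
$$M_\Sigma=\eps^{-1}\left(I-S^{-1/2}\Sigma S^{-1/2}\right).$$
This matrix almost surely has distinct eigenvalues. Let $G_\Sigma$ arise from it by keeping the eigenvectors and replacing $\lambda_i(M_\Sigma)$ by $q_i$.

Let $D$ be any symmetric matrix that is a measurable function of the $Z_j$, the $\xi_j$ and the randomization, and does not involve the parameter. For fixed $x\in\R$ and $\gamma\in(0,1)$, consider the event
$$\mathcal E(\Sigma)=\{S\in\mathcal B\}\cap\left\{\max_{s=x\pm\gamma}\left|F^{G_\Sigma+D}(s)-\left(w\boxplus F^D\right)(s)\right|>\gamma\right\}.$$

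\begin{prop}\label{orbit}
Let $\kappa\to0$, and let $c$ be as in Proposition \ref{free}. For all large $d$, there is an $a\in A$ with
$$\int P_{O\Lambda O^t}\left(\mathcal E(\Sigma_{a,O})\right)\mathrm{d}O\le e^{-cd^2/3}.$$
\end{prop}

\begin{proof}
Under $P_\Sigma$, the matrix $S$ has the Wishart density
$$f(S,\Sigma)=c_{n,d}\det(\Sigma^{-1}S)^{n/2}\exp\left(-\frac n2\tr(\Sigma^{-1}S)\right)$$
with respect to $\mu$. By sufficiency, the conditional law $Q_S$ of $D$ given $S$ does not depend on $\Sigma$.

Now fix $S$. The map $\Sigma\mapsto\Sigma'=S^{1/2}\Sigma^{-1}S^{1/2}$ preserves $\mu$, and $f(S,\Sigma)=f(\Sigma',I)$. Hence $f(S,\Sigma)\dd\mu(\Sigma)$ is a probability measure under which the law of $\Sigma'$ is invariant under orthogonal conjugation. As $M_\Sigma=(I-(\Sigma')^{-1})/\eps$, the matrix $G_\Sigma$ is distributed as $G$ under this measure. Fubini's theorem and Proposition \ref{free} yield
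\begin{align*}
\int_{\mathcal A}P_\Sigma(\mathcal E(\Sigma))\dd\mu(\Sigma)
&\le\int_{\mathcal B}\int\left[\int_{\mathcal P}\mathbf 1_{\mathcal E(\Sigma)}\,f(S,\Sigma)\dd\mu(\Sigma)\right]\mathrm{d}Q_S(D)\dd\mu(S)\\
&\le2e^{-cd^2}\mu(\mathcal B).
\end{align*}
By (\ref{polar}) and Proposition \ref{volume}, some $a\in A$ therefore satisfies
\begin{equation}\label{average}
\int P_{\Sigma_{a,O}}\left(\mathcal E(\Sigma_{a,O})\right)\mathrm{d}O\le e^{-cd^2+o(d^2)}.
\end{equation}

It remains to replace $\Sigma=\Sigma_{a,O}$ by $\Omega=O\Lambda O^t$ in the probability. These matrices have the same eigenvectors, and $0\le a_i-\ell_i\le\kappa\eps$. A normal integral gives, for large $d$,
$$\int\left(\frac{\mathrm{d}P_\Omega}{\mathrm{d}P_\Sigma}\right)^2\mathrm{d}P_\Sigma=\prod_{i=1}^d\left(1-\left(1-e^{\ell_i-a_i}\right)^2\right)^{-n/2}\le e^{nd\kappa^2\eps^2}=e^{\kappa^2d^2},$$
where the likelihood ratio is that of the latent variables. By the Cauchy--Schwarz inequality,
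$$P_\Omega(\mathcal E(\Sigma))\le e^{\kappa^2d^2/2}P_\Sigma(\mathcal E(\Sigma))^{1/2}.$$
Integrating over $O$ and using Jensen's inequality and (\ref{average}), we obtain the bound $e^{-cd^2/2+o(d^2)}$.
\end{proof}

The last proposition plays the role that Anderson's lemma has in the classical theory. It is a continuum form of the monotonicity of gaps of nonintersecting Brownian motions \citep[compare][]{aggarwal}. We do not claim it as new, but we include a direct proof.

\begin{prop}\label{anderson}
If $L=w\boxplus\nu$, then $w^{-1}\circ L$ is $1$-Lipschitz. In particular, every interquantile range of $L$ is at least that of $w$, and $L(s)-L(-s)\le w(s)-w(-s)$ for all $s\ge0$.
\end{prop}

\begin{proof}
By (F1), we may assume that $\nu$ has compact support. With $g$ from (F3) and $\omega=z-g(z)$, we have
\begin{equation}\label{potential}
\int\log(z-s)\dd L(s)=\int\log(\omega-s)\dd\nu(s)+\frac12g(z)^2,\qquad\operatorname{Im}z>0.
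\end{equation}
Indeed, both sides have derivative $g(z)$ and equal $\log z+o(1)$ as $z\to\mathrm i\infty$.

Let $z$ tend to a real point $x$ with $v=\pi L'(x)>0$. In the limit, $\operatorname{Im}\omega=v$. With $\vartheta=\vartheta(s)=\arg(\omega-s)\in(0,\pi)$, we get $(\omega-s)^{-1}=e^{-\mathrm i\vartheta}\sin(\vartheta)/v$. The equation for $g$ then reads
$$v^2=\int\sin^2\vartheta\dd\nu,\qquad v\operatorname{Re}g(x)=\int\sin\vartheta\cos\vartheta\dd\nu.$$
So the imaginary part of (\ref{potential}) becomes
$$\pi(1-L(x))=\int h(\vartheta)\dd\nu,\qquad h(\vartheta)=\vartheta-\sin\vartheta\cos\vartheta.$$
The function $h$ is an increasing bijection of $[0,\pi]$. The derivative of $\sin^2\circ\,h^{-1}$ at $h(\vartheta)$ is $\cot\vartheta$, so this function is concave. By Jensen's inequality, $v\le\sin\vartheta_0$, where $h(\vartheta_0)=\pi(1-L(x))$.

On the other hand, $\pi(1-w(2\cos\vartheta_0))=h(\vartheta_0)$ and $\pi w'(2\cos\vartheta_0)=\sin\vartheta_0$. We have thus shown
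$$L'(x)\le w'\left(w^{-1}(L(x))\right),$$
which is trivial if $L'(x)=0$. Hence the continuous nondecreasing function $w^{-1}\circ L$ has derivative at most $1$ on the interval where $0<L<1$, and it is constant on either side. The last assertion follows because $w$ is symmetric and unimodal.
\end{proof}

We record that (\ref{star}) implies (\ref{loss}). By (\ref{star}) and Proposition \ref{anderson}, for every $s>0$ the fraction of eigenvalues of $V^*$ with modulus at least $s$ is at least $1-w(s)+w(-s)-o_P(1)$. Approximating $\rho$ from below on $[0,2]$ by step functions gives the first bound in (\ref{loss}). Taking $s<2$ close to $2$ gives the second.

\begin{proof}[Proof of Theorem \ref{main}, part 1]
We may assume $\gamma<1$. Put $Y=S^{-1/2}TS^{-1/2}$ and $C=Y^{-1/2}S^{-1/2}$, so that $CTC^t=I$. Define
$$D=\eps^{-1}\left(CVC^t-I\right),\qquad M=\eps^{-1}\left(I-C\Omega C^t\right).$$
The matrix $D$ does not involve $\Omega$, and $F^D=F^\Delta$ because $CT^{1/2}$ is orthogonal. Both $V^*-xI$ and $(1+\eps x)M+D-xI$ are congruent to $\eps^{-1}(V-(1+\eps x)\Omega)$. Sylvester's law of inertia gives the exact identity
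\begin{equation}\label{inertia}
F^{V^*}(x)=F^{(1+\eps x)M+D}(x).
\end{equation}

Take $a$ from Proposition \ref{orbit} for this $D$, and write $\Sigma=\Sigma_{a,O}$. Let $\mathcal N_d$ be the set of all $O$ with $P_\Omega(\mathcal E(\Sigma))>e^{-cd^2/6}$. By Markov's inequality, its Haar probability is at most $e^{-cd^2/6}$. For the finitely many $d$ not covered by Proposition \ref{orbit}, let $\mathcal N_d$ be empty.

Under $P_\Omega$, Proposition \ref{tyler} has the following consequences, uniformly in $O$.
\begin{enumerate}
\item[(a)] With probability tending to one, $e^{-3\eps}\Omega\le S\le e^{3\eps}\Omega$, and so $S\in\mathcal B$.
\item[(b)] We have $\lambda_i(M_\Omega)=\lambda_i(S^*)/(1+\eps\lambda_i(S^*))=q_i+o_P(1)$, uniformly in $i$.
\item[(c)] The symmetric matrix $Y$ is similar to $(I+\eps S^*)^{-1}(I+\eps T^*)$, so $\|Y-I\|_2=o_P(\eps)$. Since $I-\eps M=Y^{-1/2}(I-\eps M_\Omega)Y^{-1/2}$, it follows that $\|M-M_\Omega\|_2=o_P(1)$.
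\item[(d)] From $\Omega\le\Sigma\le e^{\kappa\eps}\Omega$ and $\kappa\to0$, we get $\|M_\Sigma-M_\Omega\|_2=o_P(1)$. By (b) and Weyl's inequality, $\|M_\Sigma-G_\Sigma\|_2=o_P(1)$.
\end{enumerate}
Together, (b), (c) and (d) show that $\|(1+\eps x)M-G_\Sigma\|_2=o_P(1)$. By (\ref{inertia}), with probability tending to one,
$$F^{G_\Sigma+D}(x-\gamma)\le F^{V^*}(x)\le F^{G_\Sigma+D}(x+\gamma).$$
If $S\in\mathcal B$ and $\mathcal E(\Sigma)$ does not occur, the outer terms are within $\gamma$ of $(w\boxplus F^\Delta)(x\mp\gamma)$. By (F3), they are then within $2\gamma$ of $(w\boxplus F^\Delta)(x)$. By (a), this happens with probability tending to one, uniformly in $O\notin\mathcal N_d$. Renaming $\gamma$ and $c$ finishes the proof.
\end{proof}

The conclusion of part 1 implies that (\ref{star}) holds for some sequence of orthogonal matrices $O$. To see this, note that finitely many exceptional sets cannot cover the group when $d$ is large. A diagonal argument gives (\ref{star}) for all rational $x$, and monotonicity and (F3) extend it to all $x$.

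In the next two proofs, we use the matrix
$$W=\eps^{-1}\left(T^{1/2}\Omega^{-1}T^{1/2}-I\right).$$
It has the same eigenvalues as $T^*$, so $\max_i|\lambda_i(W)-q_i|=o_P(1)$.

\begin{proof}[Proof of Theorem \ref{main}, part 2]
Pass to a subsequence with $\kappa\ge\kappa_0>0$. Choose $\eta>0$, the reciprocal of an integer, so small that $p=\kappa_0\eta$ satisfies
$$\theta:=\frac{4}{3\pi}\,p^{3/2}-\frac12\,p\eta>0.$$
Some interval of length $\eta\eps$ contains at least $pd$ of the $\ell_i$. So, with $m=2\lfloor pd/2\rfloor$, there is an index $i_0\ge0$ with $\ell_{i_0+m}-\ell_{i_0+1}\le\eta\eps$. Put $k=d-i_0-m/2$. Let the columns of $\hat E$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $T$, and define
$$\Pi=\hat E\hat E^t,\qquad V=T(I-\theta\eps\Pi).$$
By the invariance properties of $T$, we may assume $\Omega=\Lambda$ in the analysis.

For $\Sigma\in\mathcal P$, let $\Psi(\Sigma)$ be the sum of the $k$ largest log-eigenvalues. By Poincar\'e's separation theorem, this is the largest log-determinant of a compression of $\Sigma$ to a $k$-dimensional subspace. Likewise, $-\Psi(\Sigma)$ is the smallest log-determinant of such a compression of $\Sigma^{-1}$. Therefore
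\begin{equation}\label{cross}
\begin{split}
\eps\,\tr(W\Pi)&\ge\log\det\big(\hat E^t(I+\eps W)\hat E\big)\\
&=\Psi(T)+\log\det\big(\hat E^t\Omega^{-1}\hat E\big)\ge\Psi(T)-\Psi(\Omega).
\end{split}
\end{equation}

We bound the last difference from below. Consider the principal submatrix of $S^*$ with indices $i_0+1,\ldots,i_0+m$. It is $\sqrt{m/d}$ times a matrix to which Proposition \ref{tyler} applies in dimension $m$. Since $\int_0^2x\dd w(x)=4/(3\pi)$, its $m/2$ largest eigenvalues sum to $d\,(4p^{3/2}/(3\pi)+o_P(1))$.

Let the $d\times k$ matrix $E$ consist of the corresponding orthonormal eigenvectors, padded with zeros, and of the coordinate vectors with indices $i>i_0+m$. The sum of the diagonal entries of $S^*$ with these indices has mean $0$ and variance at most $2$. Thus
$$\log\det\left(E^t(I+\eps T^*)E\right)=\eps\,\tr(E^tS^*E)+o_P(\eps d)=\eps d\left(\frac{4}{3\pi}\,p^{3/2}+o_P(1)\right).$$
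The matrix $E^t\Omega^{-1}E$ is block diagonal, and
$$-\log\det\left(E^t\Omega^{-1}E\right)\ge\frac m2\,\ell_{i_0+1}+\sum_{i>i_0+m}\ell_i\ge\Psi(\Omega)-\frac12\,p\eta\eps d.$$
The left-hand sides of the last two displays add up to the log-determinant of the compression of $T$ to the range of $\Omega^{-1/2}E$. Hence $\Psi(T)-\Psi(\Omega)\ge\eps d\,(\theta+o_P(1))$, and (\ref{cross}) gives $\tr(W\Pi)/d\ge\theta+o_P(1)$.

Finally, $I+\eps V^*$ is similar to $(I+\eps W)(I-\theta\eps\Pi)$. It follows that
$$\frac1d\tr\left([V^*]^2\right)=\frac1d\tr\left([W-\theta\Pi]^2\right)+o_P(1)\le1-2\theta^2+\theta^2+o_P(1),$$
and we may take $\beta=\theta^2/2$. If the conclusion of part 1 held, then (\ref{star}), and hence (\ref{loss}), would hold for some sequence of matrices $O$. For $\rho(s)=s^2$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regular}]
Let $V$ be regular with limit $L$. For each fixed $K$, the expected L\'evy distance between $F^{V^*}$ and $L$ tends to $0$ uniformly over the shape matrices with $\|\Omega-I\|_2\le K\eps$. The same is then true for some sequence $K\to\infty$ with $K\eps\to0$. Let $\Lambda$ have the diagonal entries
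$$1+K\eps\,\frac{2i-d-1}{d},\qquad1\le i\le d.$$
For large $d$, this is a shape matrix with $\|\Lambda-I\|_2\le K\eps$ and $\kappa(\Lambda)\le1/K+1/d\to0$. By Theorem \ref{main}, (\ref{star}) holds for some sequence $\Omega=O\Lambda O^t$. Along it, $w\boxplus F^\Delta\to L$ weakly in probability. Selecting suitable realizations, we find deterministic ESDs $\nu_d$ with $w\boxplus\nu_d\to L$.

Weyl's inequality gives $F^{G+D}(x-2)\le F^D(x)\le F^{G+D}(x+2)$ for every symmetric $D$. As in the derivation of (\ref{clip2}), this yields
\begin{equation}\label{tight}
(w\boxplus\nu_d)(x-2)\le\nu_d(x)\le(w\boxplus\nu_d)(x+2).
\end{equation}
So the sequence $\nu_d$ is tight, and every limit point $\nu$ satisfies $L=w\boxplus\nu$ by (F1).

Conversely, given $\nu$, choose diagonal matrices $D$ with $F^D\to\nu$ and $\eps\|D\|_2\to0$. With a Haar distributed $H$ independent of the sample, set
$$V=T^{1/2}\left(I+\eps HDH^t\right)T^{1/2}.$$
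Then $V^*$ has the same eigenvalues as
$$W+(I+\eps W)^{1/2}HDH^t(I+\eps W)^{1/2},$$
which differs from $W+HDH^t$ by $o_P(1)$ in norm. Moreover, $\|W-H_1\Gamma H_1^t\|_2=o_P(1)$ for a matrix $H_1$ of eigenvectors of $W$, and $H^tH_1$ is Haar distributed. Up to a uniform error $o_P(1)$, the eigenvalues of $V^*$ are therefore those of a matrix distributed as $G+D$. By Proposition \ref{free} and (F1), $F^{V^*}\to w\boxplus\nu$ in probability for every sequence of shape matrices.

The statement on interquantile ranges is contained in Proposition \ref{anderson}.
\end{proof}

\begin{proof}[Proof of the corollary]
Under either assumption, the joint law of $F^{V^*}$ and $F^\Delta$ under $P_{O\Lambda O^t}$ does not depend on $O$. So Theorem \ref{main} gives (\ref{star}), and (\ref{loss}) follows as noted above.

If $F^\Delta\to\delta_0$, then $F^{V^*}\to w$ by (\ref{star}) and (F1). For the converse, let $\nu_d$ be ESDs with $w\boxplus\nu_d\to w$. They are tight by (\ref{tight}), and their only limit point is $\delta_0$ by (F1). Applying this to $F^\Delta$ along subsequences on which $w\boxplus F^\Delta\to w$ almost surely completes the proof.
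\end{proof}

\section{Outlook for future research}\label{outlook}

The optimality of $T$ is tied to the semicircle regime. Suppose instead that $d/n\to y\in(0,1)$. \citet{zhang} prove that then $\|T_0-S_0\|_2\to0$, so the eigenvalues of $\Omega^{-1}T$ follow the Mar\v{c}enko--Pastur law. A block version of the triangular estimator of \citet{james} now improves on $T$ at every shape matrix. For even $d$, let $T=CC^t$ with $C$ lower triangular, and put
$$V=C\,\diag\left(\frac{I_{d/2}}{1+y/2},\frac{I_{d/2}}{1-y/2}\right)C^t.$$
This is a linear combination of $T$ and $\diag(0,T_{22\cdot1})$, where $T_{22\cdot1}$ is the Schur complement of the upper left block.

The construction commutes with lower triangular transformations. If we standardize the $Z_j$ by the Cholesky factor of $\Omega$, the argument after (\ref{tau}) shows that the trace normalization is negligible. So we may take $\Omega=I$ and replace $T$ by $S_0$, whose eigenvalues stay bounded away from $0$ and $\infty$. The trace of the Schur complement of $nS_0$ is $\chi^2$-distributed with $(d/2)(n-d/2)$ degrees of freedom. It follows that $\tr(\Omega^{-1}V)/d$ and $\tr(\Omega^{-1}T)/d$ both tend to $1$ in probability, uniformly in $\Omega$. But
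$$\frac1d\log\det(\Omega^{-1}V)-\frac1d\log\det(\Omega^{-1}T)=-\frac12\log\left(1-\frac{y^2}{4}\right)>0.$$
Hence the average of $\lambda-1-\log\lambda$ over the relative eigenvalues, which is Stein's loss, has a strictly smaller limit for $V$ than for $T$. Which limit laws are attainable uniformly in $\Omega$ when $y>0$ is left open here.

A second open case is that of clustered eigenvalues with $d/n\to0$. Part 2 of Theorem \ref{main} shows that the semicircle law can then be beaten, but it does not describe the attainable spectra. We expect that the error between different clusters remains unavoidable and that a convolution theorem holds with an operator-valued semicircular part.

\end{document}
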